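\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{^{\rm T}}
\newcommand{\fl}{\mathtt{fl}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}

\title{\bf A penalty method for second-order conic systems with variable precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.} We give a short proof of the theorem of Cucker,
Pe\~na and Roshchina on solving second-order conic systems with an
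interior-point method in finite precision. Our method is Newton's iteration
for a barrier function with a quadratic penalty. The bound on the number of
iterations is the same as theirs. In the bound on the precision, the exponent
of the condition number drops from $7/2$ to $2$.}
\end{quote}

\section{Introduction}\label{s:intro}

Interior-point methods are the standard tool for second-order cone
programming. Their complexity is usually analyzed in exact arithmetic, although
the linear systems they solve become more and more ill-conditioned as they
proceed. This paper concerns the precision they need to solve a feasibility
problem.

Let $\LL_p=\{(x_0,\bar x)\in\R\times\R^p: x_0\ge\|\bar x\|\}$ be the Lorentz
cone, and let $K=\LL_{n_1}\times\dots\times\LL_{n_r}\subset\R^n$, with all
$n_i\ge1$. We write $x\succeq0$ if $x\in K$, and $x\succ0$ if $x$ is interior
to $K$. A nonzero matrix $A\in\R^{m\times n}$ defines the two systems
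\[
  Ax=0,\quad x\succeq0\qquad{\rm(P)}
  \qquad\qquad\qquad
  A\T y\preceq0.\qquad{\rm(D)}
\]
A solution is {\em strict} if its conic inequality is strict. Two interior
points of $K$ have a positive inner product, so at most one of the systems has
a strict solution. The task is to find out which one, and to solve it.

Let $\rho_P(A)$ be the distance, in the operator norm, from $A$ to the set of
matrices for which (P) has no strict solution. Define $\rho_D(A)$ in the same
way for (D). Renegar's condition number~\cite{Ren95} is
\[
  C(A)=\frac{\|A\|}{\max\{\rho_P(A),\rho_D(A)\}}\in[1,\infty].
\]
We call $A$ {\em well-posed} if $C(A)<\infty$. In that case exactly one system
is strictly feasible, and its distance equals $\|A\|/C(A)$.

Cucker, Pe\~na and Roshchina~\cite[Theorem~1]{CPR} gave an algorithm with
variable precision that returns a strict solution of (D), or a point within
relative distance $\gamma$ of a strict solution of (P). It takes
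$\Oh(\sqrt r\log(2rC(A)))$ iterations in the first case and
$\Oh(\sqrt r\log(2rC(A)/\gamma))$ in the second. Our Theorem~\ref{main} recovers
this result with a smaller demand on the precision. Up to universal constants,
the reciprocal of the finest round-off unit is bounded as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
 & Theorem~1 of~\cite{CPR} & Theorem~\ref{main} below\\ \hline
(P) & $(m+n)^{5/2}r^{8}C(A)^{7/2}(1+1/\gamma)^{7/2}$
    & $(m+n)^{5/2}r^{5}C(A)^{2}\gamma^{-2}$\\
(D) & $(m+n)^{5/2}r^{11.5}C(A)^{7/2}$
    & $(m+n)^{5/2}r^{4}C(A)^{2}$
\end{tabular}
\end{center}

The main point, however, is the proof. The argument in~\cite{CPR} embeds
(P)--(D) in a larger pair of conic programs and builds on the analysis of that
pair in~\cite{VRPH}. It tracks the rounding errors in the Nesterov--Todd
scaling, and it bounds the condition of the Newton system through a sensitivity
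theorem for conic programs. We replace the equation $Ax=0$ by the penalty
$\frac t2\|Ax\|^2$, and then none of this is needed. There are no equations to
maintain, so all the errors of a Newton step can be collected in one residual.
The iterates have norm at most $3r$, so the eigenvalues of the Newton matrix are
at least $1/(9r^2)$, whatever $A$ is. The condition number enters only in the
stopping tests, through two rank-one perturbations. The only results we use
without proof are the textbook error bounds for inner products and for Cholesky
factorization.

Norms without a subscript are Euclidean norms or the induced operator norms, and
$\|\cdot\|_F$ is the Frobenius norm. A vector $x\in\R^n$ is split into blocks
$x_i\in\R^{n_i+1}$, with entries $x_{ij}$. We put $N=m+n$. No normalization of
$A$ is assumed.

The result of~\cite{CPR} extends the round-off analysis of Cucker and
Pe\~na~\cite{CP} for polyhedral cones, and we know of no other proof of it.
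Several of our ingredients are old. Up to a rescaling and the choice of the
linear term, our central path is the one that Khachiyan and
Kalantari~\cite{KK} follow in the nonnegative orthant. See
Kalantari~\cite{Kal} for general cones, and Vladu~\cite[\S3]{Vladu} for a recent
account that includes the orthant case of Proposition~\ref{barrier}(c).
Tseng~\cite{Tseng} also combines quadratic and logarithmic penalties in a
path-following method. Our primal stopping test, which projects in the local
norm, is essentially that of~\cite{PR,CP,VRPH,CPR}. The role of rank-one
perturbations in the distance to infeasibility is described in~\cite{Pena}, and
the use of a shifted Cholesky factorization to certify definiteness
in~\cite{Rump}. What we add is the analysis of this path in terms of $C(A)$ and
in the presence of rounding.

Section~\ref{s:ipm} presents the method and shows how much error it tolerates.
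Section~\ref{s:fp} states the main theorem and the algorithm, and checks that
the rounding errors stay within these tolerances. Section~\ref{s:proof}
completes the proof.

\section{An interior-point method with a quadratic penalty}\label{s:ipm}

On each block let $J=\diag(1,-1,\dots,-1)$ and $q(x_i)=\frac12x_i\T Jx_i$. For
$x\succ0$ we use the barrier $f(x)=-\sum_{i=1}^r\ln q(x_i)$, and we write
$x^*=-\nabla f(x)$ and $H(x)=\nabla^2f(x)$. The Hessian is block diagonal, and
\begin{equation}\label{eq:formulas}
  x_i^*=\frac{Jx_i}{q(x_i)},\qquad
  H_i(x)=x_i^*(x_i^*)\T-\frac{J}{q(x_i)},\qquad
  H_i(x)^{-1}=x_ix_i\T-q(x_i)J.
\end{equation}
The {\em local norm} at $x$ is $\|d\|_x=(d\T H(x)d)^{1/2}$. Let $e$ be the vector
with blocks $(\sqrt2,0,\dots,0)$. Then $e^*=e$, $H(e)=I$ and $\|e\|^2=2r$.

The {\em central path} consists of the minimizers of
$f(x)+\ip ex+\frac t2\|Ax\|^2$ for $t>0$. We follow it as $t$ grows, keeping the
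gradient of this function small.

\begin{definition}
For $t>0$, the {\em central neighborhood} $\NN_t$ is the set of all $x\succ0$
such that the vector $v$ defined by
\begin{equation}\label{eq:v}
  e+tA\T Ax=x^*+v
\end{equation}
satisfies $\|v\|_{x^*}\le\frac13$.
\end{definition}

An iteration increases $t$ to $t^+$ and takes one Newton step from $x$. Since
$H(x)x=x^*$, the new point $z$ is the solution of
\begin{equation}\label{eq:newton}
  Mz=b,\qquad\text{where}\quad M=H(x)+t^+A\T A,\quad b=2x^*-e.
\end{equation}
Our first lemma says that a small residual in this system does no harm.

\begin{lemma}\label{lem:step}
Let $x\in\NN_t$ and $1\le t^+/t\le1+\frac1{4\sqrt r}$. Every $z\in\R^n$ with
$\|Mz-b\|\le\frac1{72r}$ belongs to $\NN_{t^+}$.
\end{lemma}

The next two lemmas give the stopping tests. In each of them, part~(a) produces
a solution, and part~(b) shows that (a) applies for large $t$ if the
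corresponding distance is positive.

\begin{lemma}\label{lem:primal}
Let $x\in\NN_t$, $\gamma\in(0,1)$ and $S=tAH(x)^{-1}A\T$.
\begin{itemize}
\item[\rm(a)] If $\gamma^2\lmin(S)\ge3r$, then {\rm(P)} has a strict solution
$\breve x$ with $\|\breve x-x\|\le\gamma\|x\|$.
\item[\rm(b)] $\lmin(S)\ge t\rho_P(A)^2/(8r)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $x\in\NN_t$.
\begin{itemize}
\item[\rm(a)] If $\|x\|\le\frac12$, then every $y$ with
$t\|A\|\,\|y+Ax\|\le\frac14$ is a strict solution of {\rm(D)}.
\item[\rm(b)] $t\rho_D(A)^2\|x\|^2\le3r$.
\end{itemize}
\end{lemma}

We prove these lemmas in \S\ref{s:step} and \S\ref{s:tests}, after collecting
some facts about the barrier.

\subsection{Properties of the barrier}

The following facts are standard (cf.~\cite{Ren01}). For Lorentz cones they can
be checked directly.

\begin{proposition}\label{barrier}
Let $x\succ0$ and $d,w\in\R^n$.
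\begin{itemize}
\item[\rm(a)] We have $x^*\succ0$, $H(x)x=x^*$, $\ip x{x^*}=\|x\|_x^2=2r$ and
$H(x^*)=H(x)^{-1}$. In particular, $|\ip wd|\le\|w\|_{x^*}\|d\|_x$.
\item[\rm(b)] The eigenvalues of $H(x)$ lie between $\|x\|^{-2}$ and
$\|x^*\|^2$. Hence
\[
  \|d\|\le\|x\|\,\|d\|_x,\qquad \|w\|_{x^*}\le\|x\|\,\|w\|,\qquad
  \|w\|\le\|x^*\|\,\|w\|_{x^*}.
\]
Moreover, $\|e\|_{x^*}=\|x\|\le\ip ex$.
\item[\rm(c)] If $\|d\|_x<1$, then $z=x+d\succ0$ and
$\|z^*-x^*+H(x)d\|_{z^*}\le\|d\|_x^2$.
\end{itemize}
\end{proposition}

\begin{proof}
We treat $K=\LL_p$; the general case follows by summing over the blocks. Use the
orthonormal coordinates $(x_+,x_-,x_2,\dots,x_p)$, where
$x_\pm=(x_0\pm x_1)/\sqrt2$. In these coordinates $e=(1,1,0)$ and
$q(x)=x_+x_--\frac12\sum_{j\ge2}x_j^2$. Orthogonal transformations that fix $e$
preserve all the claims, so we may assume that $x=(x_+,x_-,0)$ with $x_\pm>0$.
Then
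\[
  x^*=(x_+^{-1},x_-^{-1},0),\qquad
  H(x)=\diag\bigl(x_+^{-2},\,x_-^{-2},\,(x_+x_-)^{-1}I\bigr),
\]
and (a) and (b) can be read off.

The diagonal map $L=H(x)^{1/2}$ sends $x$ to $e$, preserves $K$, and changes $f$
by a constant. Thus $(Lz)^*=L^{-1}z^*$ and $H(Lz)=L^{-1}H(z)L^{-1}$ for all
$z\succ0$, and (c) is unchanged when $x,d$ are replaced by $e,Ld$. After another
orthogonal transformation we have $x=e$ and $d=(d_+,d_-,0)$, with
$d_+^2+d_-^2<1$. Then $z=(1+d_+,1+d_-,0)\succ0$, and
\[
  \|z^*-e+d\|_{z^*}^2
  =\sum_\pm(1+d_\pm)^2\Bigl(\frac1{1+d_\pm}-1+d_\pm\Bigr)^2
  =d_+^4+d_-^4\le\|d\|_e^4.\qedhere
\]
\end{proof}

From now on we write $T=1+t\|A\|^2$.

\begin{lemma}\label{lem:size}
If $x\in\NN_t$, then $\|x\|\le3r$, $t\|Ax\|^2\le3r$ and $\|x^*\|^2\le12rT$.
\end{lemma}

\begin{proof}
The inner product of \eqref{eq:v} with $x$ gives
\[
  \|x\|+t\|Ax\|^2\le\ip ex+t\|Ax\|^2=2r+\ip vx\le2r+\tfrac13\sqrt{2r}\le3r.
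\]
Since $\|v\|\le\frac13\|x^*\|$, taking norms in \eqref{eq:v} gives
$\frac23\|x^*\|\le\sqrt{2r}+\sqrt{3rt}\,\|A\|\le\sqrt{5rT}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{s:step}

Put $\varrho=Mz-b$, $d=z-x$ and $\delta=\|d\|_x$. By \eqref{eq:v} and
\eqref{eq:newton},
\[
  Md=\varrho-v-(t^+-t)A\T Ax.
\]
Here $\|\varrho-v\|_{x^*}\le3r\|\varrho\|+\frac13\le\frac38$. Taking the inner
product with $d$, we obtain
\[
  \delta^2+t^+\|Ad\|^2\le\frac38\delta+\frac{t}{4\sqrt r}\|Ax\|\,\|Ad\|
  \le\frac38\delta+t\|Ad\|^2+\frac{t\|Ax\|^2}{64r}.
\]
By Lemma~\ref{lem:size} this implies $\delta^2\le\frac38\delta+\frac1{16}$, that
is, $\delta\le\frac12$. Hence $z\succ0$ and $\|z\|\le(1+\delta)\|x\|\le6r$. Using
\eqref{eq:newton} once more,
\[
  e+t^+A\T Az-z^*=\varrho-\bigl(z^*-x^*+H(x)d\bigr).
\]
By Proposition~\ref{barrier}(b,c), the norm $\|\cdot\|_{z^*}$ of this vector is
at most $6r\|\varrho\|+\delta^2\le\frac1{12}+\frac14=\frac13$.\qed

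\subsection{Proofs of Lemmas~\ref{lem:primal} and~\ref{lem:dual}}\label{s:tests}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
(a) Let $d=-tH(x)^{-1}A\T S^{-1}Ax$ and $\breve x=x+d$. Then $A\breve x=0$ and
\[
  \|d\|_x^2=t(Ax)\T S^{-1}Ax\le\frac{3r}{\lmin(S)}\le\gamma^2.
\]
Proposition~\ref{barrier}(b,c) gives $\|d\|\le\gamma\|x\|$ and $\breve x\succ0$.

(b) Let $w\in\R^m$ be nonzero, with $\|A\T w\|_{x^*}\le\frac12$. Choose the sign
in $y=tAx\pm w$ so that $\|y\|\ge\|w\|$. The matrix $A'=A+ye\T/\|y\|^2$ satisfies
\[
  (A')\T y=e+A\T y=x^*+(v\pm A\T w)\succ0,
\]
by Proposition~\ref{barrier}(c) at the point $x^*$. So (P) has no strict solution
for $A'$, and $\rho_P(A)\le\|A'-A\|\le\sqrt{2r}/\|w\|$. By homogeneity,
$\rho_P(A)\|w\|\le2\sqrt{2r}\,\|A\T w\|_{x^*}$ for every $w\in\R^m$. The claim
follows because $w\T Sw=t\|A\T w\|_{x^*}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
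(a) Put $h=tA\T(y+Ax)$, so that $\|h\|\le\frac14$. By \eqref{eq:v} we have
$-tA\T y=x^*+(v-e-h)$. This point is interior to $K$, because
\[
  \|v-e-h\|_{x^*}\le\tfrac13+\|x\|+\|x\|\,\|h\|\le\tfrac13+\tfrac12+\tfrac18<1.
\]

(b) The matrix $A'=A-Axx\T/\|x\|^2$ satisfies $A'x=0$, so (D) has no strict
solution for $A'$. Hence $\rho_D(A)\le\|Ax\|/\|x\|$, and Lemma~\ref{lem:size}
applies.
\end{proof}

\section{Round-off analysis}\label{s:fp}

\subsection{The floating-point model}

As in~\cite{CPR}, a machine with round-off unit $u$ reads each input, and
performs each operation $+,-,\times,/,\sqrt{\ }$, with relative error at most
$u$. The algorithm may decrease $u$. Stored numbers then keep their values, and
the input is read again. We write $\fl(\cdot)$ for a computed value, and we put
\[
  \eps=N^2u.
\]

The next proposition is classical. Part~(a) is in~\cite[\S\S3.1, 3.5]{Higham}.
Parts (b) and (c) are the normwise forms of
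\cite[Theorems~10.3, 10.4 and~10.7]{Higham}; see also~\cite{Rump} for matrices
not known to be definite. We say that Cholesky factorization {\em succeeds} if
all its computed pivots are positive.

\begin{proposition}\label{nla}
There is a universal constant $\bfc_1$ such that the following statements hold
whenever $\bfc_1\eps\le1$ and all dimensions are at most $N$.
\begin{itemize}
\item[\rm(a)] Inner products satisfy
$\fl(\sum_j\alpha_j\beta_j)=\sum_j\alpha_j\beta_j(1+\theta_j)$, with
$|\theta_j|\le Nu/(1-Nu)$. Consequently, matrix products satisfy
\[
  \|\fl(XY)-XY\|_F=\Oh(Nu)\|X\|_F\|Y\|_F=\Oh(\eps)\|X\|\,\|Y\|,
\]
also when the entries of $X$ and $Y$ are rounded first.
\item[\rm(b)] Cholesky factorization succeeds on every stored symmetric matrix
$G$ with $\lmin(G)>\bfc_1\eps\|G\|$.
\item[\rm(c)] If it succeeds on a stored symmetric matrix $G$, then
$\lmin(G)\ge-\bfc_1\eps\|G\|$. Moreover, the solution $\hat z$ of a system $Gz=g$
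computed from the factor satisfies $(G+E)\hat z=g$ for some $E$ with
$\|E\|\le\bfc_1\eps\|G\|$.
\end{itemize}
\end{proposition}

We form a symmetric matrix by computing one triangle and reflecting it. This
multiplies the Frobenius norm of the error by at most $\sqrt2$.

\subsection{The algorithm with variable precision}

The equation $Ax=0$ cannot be met exactly under rounding, so we use the notion
of approximate solution in~\cite{CP,CPR}.

\begin{definition}
Let $\gamma\in(0,1)$. A point $x\succ0$ is a {\em $\gamma$-forward solution} of
(P) if $\|\breve x-x\|\le\gamma\|x\|$ for some strict solution $\breve x$ of (P).
\end{definition}

\begin{theorem}\label{main}
Given a well-posed $A\in\R^{m\times n}$ and $\gamma\in(0,1)$, Algorithm~VP below
halts after performing all its operations in finite precision.
\begin{itemize}
\item[\rm(a)] If {\rm(P)} is strictly feasible, it returns a $\gamma$-forward
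solution of {\rm(P)} within $\Oh(\sqrt r\log(2rC(A)/\gamma))$ iterations. Its
finest round-off unit $u^*$ satisfies
\[
  1/u^*=\Oh\bigl((m+n)^{5/2}\,r^5\,C(A)^2\,\gamma^{-2}\bigr).
\]
\item[\rm(b)] If {\rm(D)} is strictly feasible, it returns a strict solution of
{\rm(D)} within $\Oh(\sqrt r\log(2rC(A)))$ iterations, and
\[
  1/u^*=\Oh\bigl((m+n)^{5/2}\,r^4\,C(A)^2\bigr).
\]
\end{itemize}
The initialization and each iteration take $\Oh((m+n)^3)$ operations. All implied
constants are universal.
\end{theorem}

\begin{remark}
Since $C(A)\ge1$, these bounds imply those of~\cite[Theorem~1]{CPR}. The
algorithm needs no estimate of $C(A)$. If $C(A)=\infty$, the bounds of both
theorems are void, but any answer that Algorithm~VP returns is still correct.
\end{remark}

The precision is governed by the function
\[
  \phi(t)=\frac1{\bfc\,N^{5/2}r^3(1+ta)}.
\]
Here $\bfc$ is a large universal constant, and $a$ is the rough estimate of
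$\|A\|^2$ computed in step~(i). Note that $\phi(0)$ does not depend on $a$. A
more precise machine obeys the same error bounds, so it is enough to evaluate
$\phi(t)$ from below within a constant factor.

\begin{quote}
{\bf Algorithm VP}$(A,\gamma)$
\begin{description}
\item[(i)] With $u:=\phi(0)$, compute
\[
  a:=\frac{\|A\T A\|_F}{\sqrt n},\qquad
  t:=\frac1{100r\,(a+\|A\T Ae\|)},\qquad x:=e.
\]
\item[(ii)] Put $u:=\phi(t)$.
\item[(iii)] If $\|x\|\le\frac13$, {\tt return} $y:=-Ax$ for (D).
\item[(iv)] If Cholesky factorization succeeds on
$\gamma^2tAH(x)^{-1}A\T-4rI$, {\tt return} $x$ for (P).
\item[(v)] Put $t^+:=\bigl(1+\frac1{5\sqrt r}\bigr)t$.
\item[(vi)] Solve \eqref{eq:newton} for $z$ by Cholesky factorization. Put
$x:=z$ and $t:=t^+$, and repeat from (ii).
\end{description}
\end{quote}

In each iteration the numbers $q(x_i)$ are computed once, and $x^*$, $H(x)$ and
$H(x)^{-1}$ are then evaluated by \eqref{eq:formulas}. From now on $a$, $t$ and
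$t^+$ denote the values actually stored.

We have $\|A\|^2\le\|A\T A\|_F\le\sqrt n\|A\|^2$, and by
Proposition~\ref{nla}(a) the relative error in $a$ is $\Oh(\eps)$. Therefore
\begin{equation}\label{eq:a}
  a/2\le\|A\|^2\le2\sqrt n\,a.
\end{equation}
It follows that $T\le2\sqrt N(1+ta)$, so after step~(ii) we have
\begin{equation}\label{eq:small}
  \eps r^3T\le2/\bfc.
\end{equation}
The constants implied in the error estimates below do not depend on $\bfc$. By
\eqref{eq:small}, a quantity of size $\Oh(\eps r^3T)$ is thus smaller than any
prescribed positive constant once $\bfc$ is large. We impose finitely many such
conditions, and fix $\bfc$ so that all of them hold.

\subsection{Round-off in the Newton system}

Near the boundary of $K$, the computation of $q(x_i)$ suffers from cancellation.
Its result, however, is the exact value of $q$ at a nearby point. To use this we
keep a small ball around the iterate inside the central neighborhood. Call a
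stored vector $\hat x$ {\em $t$-safe} if
\[
  \|x-\hat x\|\le N^2\phi(t)\|\hat x\|\quad\Longrightarrow\quad x\in\NN_t.
\]

\begin{lemma}\label{lem:fpstep}
If the current iterate $\hat x$ is $t$-safe, then step~{\rm(v)} gives
$1+\frac1{6\sqrt r}\le t^+/t\le1+\frac1{4\sqrt r}$, and step~{\rm(vi)} runs to
completion and gives a $t^+$-safe vector $\hat z$.
\end{lemma}

\begin{proof}
The first claim holds because step~(v) has relative error $\Oh(u)$.

By Proposition~\ref{nla}(a), the computed value of $q(\hat x_i)$ is
\[
  \tfrac12\Bigl(\hat x_{i0}^2(1+\theta_{i0})
   -\sum_{j\ge1}\hat x_{ij}^2(1+\theta_{ij})\Bigr),
  \qquad|\theta_{ij}|\le\eps.
\]
This equals $q(x_i)$ for the vector $x$ with entries
$x_{ij}=\hat x_{ij}\sqrt{1+\theta_{ij}}$. Since $\hat x$ is $t$-safe, we have
$x\in\NN_t$. Let $M$ and $b$ be the exact data of \eqref{eq:newton} at this point
$x$. By Proposition~\ref{barrier}(b) and Lemma~\ref{lem:size},
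\begin{equation}\label{eq:M}
  \lmin(M)\ge\frac1{9r^2},\qquad\|M\|=\Oh(rT).
\end{equation}

The denominators in \eqref{eq:formulas} are now exact, so each entry of $x^*$ is
computed with relative error $\Oh(\eps)$. Since
$1/q(x_i)=q(x_i^*)\le\|x_i^*\|^2$, the error in $H(x)$ is
$\Oh(\eps\|x^*\|^2)=\Oh(\eps rT)$. The error in $t^+A\T A$ is $\Oh(\eps T)$, and
the error in $b$ is $\Oh(\eps\sqrt{rT})$. By \eqref{eq:small}, \eqref{eq:M} and
Proposition~\ref{nla}(b,c), the factorization succeeds and
\[
  (M+E)\hat z=b+h,\qquad\text{with}\quad\|E\|+\|h\|=\Oh(\eps rT).
\]
In particular, $\|M^{-1}\|(\|E\|+\|h\|)\le\frac12$. The exact solution $M^{-1}b$
lies in $\NN_{t^+}$ by Lemma~\ref{lem:step}, so its norm is at most $3r$. Hence
$\|\hat z\|\le3r+\frac12+\frac12\|\hat z\|$, which gives $\|\hat z\|\le7r$. Every
$z$ with $\|z-\hat z\|\le\eps\|\hat z\|$ therefore satisfies
\[
  \|Mz-b\|\le\|h\|+7r\|E\|+7r\eps\|M\|=\Oh(\eps r^2T).
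\]
By \eqref{eq:small} this is at most $\frac1{72r}$, so $z\in\NN_{t^+}$ by
Lemma~\ref{lem:step}. As $N^2\phi(t^+)\le\eps$, the vector $\hat z$ is
$t^+$-safe.
\end{proof}

\subsection{Round-off in the stopping tests}

\begin{lemma}\label{lem:fpstop}
Suppose that the current iterate $x$ belongs to $\NN_t$.
\begin{itemize}
\item[\rm(a)] A vector returned in step~{\rm(iii)} is a strict solution of
{\rm(D)}. The test in that step is passed if $t\rho_D(A)^2\ge48r$.
\item[\rm(b)] A vector returned in step~{\rm(iv)} is a $\gamma$-forward solution
of {\rm(P)}. The test in that step is passed if $t\gamma^2\rho_P(A)^2\ge40r^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The norm $\|x\|$ is computed with relative error $\Oh(\eps)$. If the test is
passed, then $\|x\|\le\frac12$, and $y=-\fl(Ax)$ satisfies
$t\|A\|\,\|y+Ax\|=\Oh(\eps T)$. This is at most $\frac14$, so
Lemma~\ref{lem:dual}(a) applies. If $t\rho_D(A)^2\ge48r$, then $\|x\|\le\frac14$
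by Lemma~\ref{lem:dual}(b), and the test is passed.

(b) Let $G=\gamma^2S-4rI$, with $S$ as in Lemma~\ref{lem:primal}. The absolute
error in $q(x_i)$ is $\Oh(Nu\|x_i\|^2)$. So the last formula in
\eqref{eq:formulas} gives $H(x)^{-1}$ with error $\Oh(\eps\|x\|^2)$ in the
Frobenius norm. Since $\|H(x)^{-1}\|\le\|x\|^2\le9r^2$, we have
$\|G\|=\Oh(r^2T)$, and Proposition~\ref{nla}(a) gives
\[
  \|\fl(G)-G\|+\bfc_1\eps\|\fl(G)\|=\Oh(\eps r^2T).
\]
By \eqref{eq:small} this is less than $r$. If the factorization succeeds, then
$\lmin(G)\ge-r$ by Proposition~\ref{nla}(c), and Lemma~\ref{lem:primal}(a)
applies. If $t\gamma^2\rho_P(A)^2\ge40r^2$, then $\lmin(G)\ge r$ by
Lemma~\ref{lem:primal}(b), and the factorization succeeds by
Proposition~\ref{nla}(b).
\end{proof}

\section{Proof of the main theorem}\label{s:proof}

It remains to check the starting point and to count the iterations.

\begin{lemma}[Initialization]\label{lem:init}
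The value $t_0$ of $t$ computed in step~{\rm(i)} satisfies $t_0a\le1$ and
$t_0\|A\|^2\ge1/(440r^{3/2})$. The vector $\fl(e)$ is $t_0$-safe.
\end{lemma}

\begin{proof}
Let $\tau=a+\|A\T Ae\|$. By \eqref{eq:a}, $a\le\tau\le4\sqrt r\|A\|^2$. In
step~(i) we have $\eps=1/(\bfc\sqrt Nr^3)$, so $\tau$ is computed with error
$\Oh(\eps\sqrt r\|A\|^2)=\Oh(a/\bfc)$. Hence
\[
  \frac1{110r}\le t_0\tau\le\frac1{90r},
\]
which gives both bounds on $t_0$. It also gives $t_0\|A\T Ae\|\le\frac1{90r}$, so
that $e\in\NN_{t_0}$.

Now apply Lemma~\ref{lem:step} with $x=e$ and $t^+=t=t_0$, so that
$M=I+t_0A\T A$ and $b=e$. Let $\eps=N^2\phi(t_0)$, and suppose that
$\|z-\fl(e)\|\le\eps\|\fl(e)\|$. Since $\phi(0)\le2\phi(t_0)$, we have
$\|z-e\|=\Oh(\eps\sqrt r)$. By \eqref{eq:small},
\[
  \|Mz-b\|\le T\|z-e\|+\frac1{90r}\le\frac1{72r},
\]
and therefore $z\in\NN_{t_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
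By Lemmas~\ref{lem:init} and~\ref{lem:fpstep} and induction, every iterate is
$t$-safe for the current $t$, and in particular lies in $\NN_t$. By
Lemma~\ref{lem:fpstop}, any answer is correct, so it concerns the system that is
strictly feasible. By the same lemma, the algorithm halts at the latest when
$t\ge\bar t$, where
\[
  \bar t\,\|A\|^2=
  \begin{cases}
   40\,r^2C(A)^2\gamma^{-2}&\text{if (P) is strictly feasible,}\\
   48\,r\,C(A)^2&\text{if (D) is strictly feasible.}
  \end{cases}
\]
The quantity $t\|A\|^2$ starts at $1/(440r^{3/2})$ or more, and each iteration
multiplies it by at least $1+\frac1{6\sqrt r}$. This gives the bounds on the
number of iterations.

Throughout the run $t\le\max\{t_0,2\bar t\}$. By Lemma~\ref{lem:init} and
\eqref{eq:a}, $1+ta\le2+4\bar t\|A\|^2$, and so
\[
  1/u^*\le\bfc\,N^{5/2}r^3\bigl(2+4\bar t\|A\|^2\bigr).
\]
This gives the bounds on the precision. Finally, each step involves a bounded
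number of matrix products and Cholesky factorizations of order at most $N$, so
it takes $\Oh(N^3)$ operations.
\end{proof}

\end{document}
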